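\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\T}{{\sf T}}
\newcommand{\RF}{{\rm RF}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
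\newcommand{\one}{\mathbf{1}}
\newcommand{\bell}{\boldsymbol{\ell}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\begin{document}

\title{A Simple Proof of the Performance Guarantee for Transfer Component Analysis via Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transfer Component Analysis (TCA) aligns a source and a target domain through an eigenproblem whose size is the number $n$ of samples. Feng et al.\ replaced the Gaussian kernel matrix $\K$ in this problem by random Fourier features. Their main theorem states that, under an eigen-gap condition, $O(\dim(\K)\log(n)/\varepsilon^2)$ random features reproduce the kernel features up to expected error $\varepsilon$, where $\dim(\K)$ is the intrinsic dimension.

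The existing argument imports a kernel approximation theorem and then splits a difference of two matrix fractions into five terms. As written, the bounds on these terms use an inequality in the wrong direction.

In this paper, we give a short and complete proof, in which that calculation is replaced by a comparison of two scalar parabolas. No concentration or eigenvector perturbation theorem is quoted. The constant is explicit and depends only on the relative eigen-gap and the regularization parameter. A four-point example shows that the latter dependence cannot be removed.
\end{abstract}

\begin{IEEEkeywords}
Random features, transfer component analysis, kernel method, Schur complement
\end{IEEEkeywords}

\section{Introduction}

A model fitted on one data distribution often has to be used on another. Transfer Component Analysis (TCA)~\cite{pan} prepares for this by seeking a few kernel features on which the two samples have small maximum mean discrepancy (MMD)~\cite{gretton}. Its cost is that of working with an $n\times n$ kernel matrix. To lower this cost, Feng et al.~\cite{feng} introduced RF-TCA, which uses random Fourier features (RFFs)~\cite{rahimi} instead, and built a federated protocol on it.

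This paper concerns their main theorem~\cite[Theorem~1]{feng}, which compares the features of RF-TCA with those of a kernel TCA problem. Both sets of features are top eigenvectors of a nonlinear function of a Gram matrix. The difficulty is to pass the sampling error through this function without losing a factor that depends on $n$, on the conditioning of the kernel matrix, or on the imbalance between the two samples.

\subsection{Our Approach and Contribution}

We write each quadratic form of the nonlinear function as the minimum of a parabola in one real variable $t$. After scaling, the kernel parabola and the RFF parabola both lie above $t^2$, and the former is at most $1$ at the origin. The lower of the two minima is therefore attained in $[-1,1]$, and it suffices to compare the parabolas there. Their difference is \emph{linear} in the sampling error.

This leads to the following results.
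\begin{enumerate}
\item We prove the \textbf{RF-TCA guarantee} (Theorem~\ref{theo:main}) with the rate claimed in~\cite{feng}, for arbitrary source and target sample sizes. The only results quoted are three deterministic textbook facts about symmetric matrices, stated in Appendix~\ref{app:lemmas}.
\item We replace the central calculation of~\cite{feng} by a \textbf{comparison of two parabolas} (Lemma~\ref{lem:compare}). It holds for every realization of the features, with no smallness condition or exceptional event. It also closes a gap in the original argument (Remark~\ref{rem:original}).
\item Separately from the proof, we show that the constant \textbf{must depend on the regularization} as the latter tends to zero (Proposition~\ref{prop:gamma}).
\end{enumerate}

\subsection{Notations and Organization of the Paper}

Bold letters stand for vectors and matrices. We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $(\cdot)^+$ for the pseudoinverse, and $\preceq$ for the positive semidefinite (p.s.d.) order. Eigenvalues $\lambda_i(\cdot)$ are listed in decreasing order. The intrinsic dimension of a p.s.d.\ matrix is $\dim(\K)=\tr\K/\|\K\|_2$. The letter $\Q$ always denotes an $m\times m$ orthogonal matrix.

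Section~\ref{sec:previous} discusses earlier work and sets up the TCA problems. Section~\ref{sec:main} contains the theorem and its proof, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:lemmas} lists the textbook facts, and Appendix~\ref{app:facts} gives two complements to the statement.

\section{Previous Efforts and Preliminaries}
\label{sec:previous}

We first credit the work on which the proof draws, and then recall the objects that the theorem compares.

\subsection{Review of Previous Efforts}

\subsubsection{Random features and component analysis}
RFFs are due to Rahimi and Recht~\cite{rahimi}. Lopez-Paz et al.~\cite{lopez} bounded the spectral error of the RFF Gram matrix by the matrix Bernstein inequality, with applications to principal component and canonical correlation analysis; see also~\cite[Section~6.5]{tropp}. Li, Gui, and Li~\cite{li} combined such a bound with perturbation theory for generalized eigenproblems in discriminant analysis. The closest work is~\cite{feng}, which contains the only earlier argument for the RF-TCA guarantee that we know of. We take from it the comparison problem R-TCA, the bounds on its loss, and the plan of comparing top eigenvectors.

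\subsubsection{Schur complements and eigenvector perturbation}
It is classical that a Schur complement is a partial minimum of a quadratic form~\cite{anderson}, and identity~\eqref{eq:parabola} below is an instance. Stewart~\cite{stewart} gave perturbation bounds for Schur complements of p.s.d.\ matrices. Our last step is the residual argument by which Yu, Wang, and Samworth~\cite{yu} prove their variant of the Davis--Kahan theorem. For a single eigenvector it takes one line.

\subsubsection{Sums of random matrices}
Ahlswede and Winter~\cite{ahlswede} controlled sums of independent matrices through the Golden--Thompson inequality. We use their argument in the form given by Gross~\cite{gross}. It suffices for identically distributed summands, so Lieb's concavity theorem, which underlies the bounds in~\cite{tropp}, is not needed.

\medskip

What the present work adds to these ideas is the comparison in Lemma~\ref{lem:compare}, together with the choice of the error $\eta$ that makes it uniform in the data.

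\subsection{Transfer Component Analysis and Its Variants}

Let $\X=[\x_1,\dots,\x_n]\in\RR^{p\times n}$ consist of $n_S\ge1$ source points and $n_T\ge1$ target points. Let $\bell\in\RR^n$ have entries $1/n_S$ on the source and $-1/n_T$ on the target, so that $\sum_i|\ell_i|=2$. Let $\bH=\I_n-\one_n\one_n^\T/n$. As in~\cite{feng}, the Gaussian kernel matrix $\K=\{\exp(-\|\x_i-\x_j\|_2^2/(2\sigma^2))\}_{i,j=1}^n$ has extreme eigenvalues $\lambda_{\max}\ge\lambda_{\min}>0$. Fix a dimension $1\le m<n$ and a regularization $\gamma>0$.

\emph{Vanilla TCA}~\cite{pan} and \emph{R-TCA}~\cite{feng} minimize, respectively, the regularized MMD losses
\begin{equation*}
L_\gamma(\W)=\|\W^\T\K\bell\|_2^2+\gamma\tr(\W^\T\W),\qquad
\tilde L_\gamma(\W)=\|\W^\T\K\bell\|_2^2+\gamma\tr(\W^\T\K\W),
\end{equation*}
over the $\W\in\RR^{n\times m}$ with $\W^\T\K\bH\K\W=\I_m$. We call such $\W$ \emph{feasible}, and write $\W_\gamma$ for a minimizer of $L_\gamma$.

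\begin{Definition}[Random Fourier features,~\cite{rahimi}]
Let $\bOmega\in\RR^{N\times p}$ have independent rows $\bomega_k^\T$, with $\bomega_k\sim\mathcal N(\mathbf 0,\sigma^{-2}\I_p)$. With $\cos$ and $\sin$ acting entrywise, the RFF matrix is
\begin{equation*}
\bSigma=\frac1{\sqrt N}\begin{bmatrix}\cos(\bOmega\X)\\ \sin(\bOmega\X)\end{bmatrix}\in\RR^{2N\times n}.
\end{equation*}
\end{Definition}

For any matrix $\bPhi$ with $n$ columns, put $\M=\gamma\I+\bPhi\bell\bell^\T\bPhi^\T$ and $\A(\bPhi)=\bH\bPhi^\T\M^{-1}\bPhi\bH$, and consider
\begin{equation}\label{eq:problem}
\min_{\V}\ \tr(\V^\T\M\V)\quad\text{s.t.}\quad \V^\T\bPhi\bH\bPhi^\T\V=\I_m.
\end{equation}
For $\bPhi=\bSigma$ this is \emph{RF-TCA}. For $\bPhi=\K^{1/2}$ and $\V=\K^{1/2}\W$ it is R-TCA. Accordingly, we write
\begin{equation*}
\A_{\RF}=\A(\bSigma),\qquad
\A_{\rm R}=\A(\K^{1/2})=\bH\K(\gamma\K+\K\bell\bell^\T\K)^{-1}\K\bH.
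\end{equation*}

The solution of~\eqref{eq:problem} is standard. With $\F=\bH\bPhi^\T\M^{-1/2}$ we have $\A(\bPhi)=\F\F^\T$, and the constraint says that $\U=\bH\bPhi^\T\V=\F\M^{1/2}\V$ has orthonormal columns. For a given $\U$ with columns in the range of $\F$, the least value of the objective $\|\M^{1/2}\V\|_F^2$ is $\|\F^+\U\|_F^2=\tr(\U^\T\A(\bPhi)^+\U)$. By the Rayleigh--Ritz principle on that range, the optimal features are exactly the matrices
\begin{equation}\label{eq:solution}
\bH\bPhi^\T\V=[\uu_1,\dots,\uu_m]\,\Q,
\end{equation}
where $\uu_1,\dots,\uu_m$ are orthonormal eigenvectors of $\A(\bPhi)$ for its $m$ largest eigenvalues, in order.

\section{A Variational Approach to RF-TCA}
\label{sec:main}

We state and prove the guarantee in Section~\ref{subsec:guarantee}, and compare the proof with the original one in Section~\ref{subsec:advantages}.

\subsection{Performance Guarantee of RF-TCA}
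\label{subsec:guarantee}

The following is~\cite[Theorem~1]{feng}, with its constant and conventions made explicit.

\begin{Theorem}[Performance guarantee for RF-TCA]\label{theo:main}
Suppose that the relative eigen-gap
\begin{equation*}
\tilde\Delta_\lambda=\min_{1\le i\le m}\frac{\lambda_i(\A_{\rm R})-\lambda_{i+1}(\A_{\rm R})}{\|\K\|_2}
\end{equation*}
is positive. Then there is a deterministic feasible $\W\in\RR^{n\times m}$ with
\begin{equation}\label{eq:loss}
L_{\gamma\lambda_{\min}}(\W_{\gamma\lambda_{\min}})\le\tilde L_\gamma(\W)\le L_{\gamma\lambda_{\max}}(\W_{\gamma\lambda_{\max}})
\end{equation}
and the following property. If $\varepsilon\in(0,1)$ and $N\ge C\dim(\K)\log(n)/\varepsilon^2$, where
\begin{equation}\label{eq:C}
C=\frac{384\,m\,(1+4/\gamma)^2}{(\gamma\tilde\Delta_\lambda)^2}\le\frac{384\,(1+4/\gamma)^2}{(\gamma\tilde\Delta_\lambda)^3},
\end{equation}
then every measurable choice of RF-TCA solution $\W_{\RF}$ satisfies
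\begin{equation}\label{eq:main}
\EE\min_{\Q}\|\bH\bSigma^\T\W_{\RF}-\bH\K\W\Q\|_F\le\varepsilon.
\end{equation}
\end{Theorem}

\begin{Remark}[On the statement]
The factor $\Q$ is implicit in~\cite{feng}, and some such alignment is necessary because $-\W_{\RF}$ is a solution whenever $\W_{\RF}$ is. Since $\W\Q$ is feasible and has the same loss as $\W$, renaming it $\W$ gives the bound as printed there. When $\W_{\RF}$ is computed as ordered eigenvectors, the proof uses only a diagonal matrix of signs. The losses in~\eqref{eq:loss} are the regularized ones, as in~\cite[Lemma~2]{feng}. For fixed $\gamma$, and uniformly over $\gamma$ bounded away from zero, \eqref{eq:C} gives a constant that depends on the eigen-gap alone. Appendix~\ref{app:facts} shows that no such constant works for all $\gamma>0$. It also checks that $\W_{\RF}$ exists almost surely.
\end{Remark}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
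Abbreviate
\begin{equation*}
\kappa=\|\K\|_2,\qquad d=\dim(\K)=n/\kappa\ge1,\qquad b=1+4/\gamma,\qquad \tau=\log(2n+2)\le3\log n.
\end{equation*}
We measure the sampling error with $\bell$ adjoined as an extra coordinate, on its own scale:
\begin{equation*}
\B=\begin{bmatrix}\bH/\sqrt\kappa&\ \bell/\sqrt\gamma\end{bmatrix}\in\RR^{n\times(n+1)},\qquad
\eta=\|\B^\T(\bSigma^\T\bSigma-\K)\B\|_2.
\end{equation*}

\begin{Lemma}[R-TCA versus RF-TCA]\label{lem:compare}
For every realization of $\bSigma$, one has $\|\A_{\RF}-\A_{\rm R}\|_2\le2\kappa\eta/\gamma$.
\end{Lemma}

\noindent
To see this, fix a unit vector $\y\in\RR^n$ and consider the parabola
\begin{equation*}
f_{\bPhi}(t)=\left\|\bPhi\B\begin{bmatrix}\y\\ t\end{bmatrix}\right\|_2^2+t^2,\qquad t\in\RR.
\end{equation*}
With $\ba=\bPhi\bH\y/\sqrt\kappa$ and $\vv=\bPhi\bell$, its minimum is
\begin{equation}\label{eq:parabola}
\min_t f_{\bPhi}(t)=\|\ba\|_2^2-\frac{(\ba^\T\vv)^2}{\gamma+\|\vv\|_2^2}
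=\gamma\,\ba^\T(\gamma\I+\vv\vv^\T)^{-1}\ba
=\frac\gamma\kappa\,\y^\T\A(\bPhi)\y.
\end{equation}
Compare $\bPhi=\K^{1/2}$ with $\bPhi=\bSigma$. The lower of the two minima is at most $f_{\K^{1/2}}(0)\le1$. Both parabolas dominate $t^2$, so this minimum is attained at some $|t|\le1$. At that point the other parabola is higher by at most $\eta(1+t^2)\le2\eta$. Hence the two minima differ by at most $2\eta$. Taking the supremum over $\y$ proves Lemma~\ref{lem:compare}.

\begin{Lemma}[Sampling error]\label{lem:sample}
If $N\ge d\tau$, then $\EE\eta\le2b\sqrt{d\tau/N}$.
\end{Lemma}

\noindent
Indeed, $\bSigma^\T\bSigma$ is the average of the $N$ i.i.d.\ p.s.d.\ matrices $\Z_k=\{\cos(\bomega_k^\T(\x_i-\x_j))\}_{i,j=1}^n$, whose mean is $\K$ by the Gaussian characteristic function. Their entries lie in $[-1,1]$, so $\tr\Z_k\le n$ and $\bell^\T\Z_k\bell\le4$. Since $\B\B^\T=\bH/\kappa+\bell\bell^\T/\gamma$, we get
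\begin{equation*}
\tr(\B^\T\Z_k\B)\le d+4/\gamma\le bd,\qquad
\|\B^\T\K\B\|_2=\|\K^{1/2}\B\B^\T\K^{1/2}\|_2\le1+\bell^\T\K\bell/\gamma\le b.
\end{equation*}
Thus $\Y_k=\B^\T\Z_k\B/(bd)$ satisfies $\mathbf 0\preceq\Y_k\preceq\I$ and $\EE\Y_k\preceq\I/d$. The centered matrix $\D_k=\Y_k-\EE\Y_k$ then has $\|\D_k\|_2\le1$ and $\EE\D_k^2\preceq\EE\Y_k^2\preceq\I/d$. As $e^x\le1+x+x^2$ on $[-1,1]$, it follows that $\EE e^{\theta\D_k}\preceq e^{\theta^2/d}\I$ for $|\theta|\le1$. For the partial sums $\bS_k=\D_1+\dots+\D_k$, the Golden--Thompson inequality and independence give
\begin{equation*}
\EE\tr e^{\theta\bS_k}\le\tr\big(\EE e^{\theta\bS_{k-1}}\,\EE e^{\theta\D_k}\big)\le e^{\theta^2/d}\,\EE\tr e^{\theta\bS_{k-1}}.
\end{equation*}
Iterate this bound and take $\theta=\sqrt{d\tau/N}\le1$. By Jensen's inequality,
\begin{equation*}
e^{\theta\,\EE\|\bS_N\|_2}\le\EE\tr\big(e^{\theta\bS_N}+e^{-\theta\bS_N}\big)\le2(n+1)e^{N\theta^2/d}=e^{2\tau}.
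\end{equation*}
Since $\eta=bd\|\bS_N\|_2/N$, this proves Lemma~\ref{lem:sample}.

\medskip

We now conclude. By~\eqref{eq:solution}, R-TCA has a solution $\W$ with $\bH\K\W=[\uu_1,\dots,\uu_m]$, the ordered top eigenvectors of $\A_{\rm R}$. Minimizing each term of $L_{\gamma\lambda_{\min}}\le\tilde L_\gamma\le L_{\gamma\lambda_{\max}}$ over the feasible set gives~\eqref{eq:loss}. Next, $\M\succeq\gamma\I$ implies $\mathbf 0\preceq\A_{\rm R}\preceq(\kappa/\gamma)\I$, so summing the $m$ gaps gives $m\gamma\tilde\Delta_\lambda\le1$. This proves the inequality in~\eqref{eq:C}. It also gives $C\ge384m$, and hence $N\ge\max(m,d\tau)$.

Again by~\eqref{eq:solution}, $\bH\bSigma^\T\W_{\RF}=[\hat\uu_1,\dots,\hat\uu_m]\Q$ for ordered top eigenvectors $\hat\uu_i$ of $\A_{\RF}$. Absorbing signs into $\Q$, we may assume $c_i=\uu_i^\T\hat\uu_i\ge0$. For $i\le m$, every other eigenvalue of $\A_{\rm R}$ is at distance at least $\kappa\tilde\Delta_\lambda$ from $\lambda_i(\A_{\rm R})$. Expanding $\hat\uu_i$ in an eigenbasis of $\A_{\rm R}$ therefore gives
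\begin{equation*}
\kappa\tilde\Delta_\lambda\sqrt{1-c_i^2}
\le\|(\A_{\rm R}-\lambda_i(\A_{\rm R})\I)\hat\uu_i\|_2
\le\|\A_{\rm R}-\A_{\RF}\|_2+|\lambda_i(\A_{\RF})-\lambda_i(\A_{\rm R})|
\le\frac{4\kappa\eta}\gamma,
\end{equation*}
where the last step uses Weyl's inequality and Lemma~\ref{lem:compare}. Finally, $\|\hat\uu_i-\uu_i\|_2^2=2(1-c_i)\le2(1-c_i^2)$. Summing over $i$, taking square roots and applying Lemma~\ref{lem:sample}, we obtain
\begin{equation*}
\EE\min_{\Q}\|\bH\bSigma^\T\W_{\RF}-\bH\K\W\Q\|_F
\le\frac{4\sqrt{2m}}{\gamma\tilde\Delta_\lambda}\,\EE\eta
\le\frac{8b}{\gamma\tilde\Delta_\lambda}\sqrt{\frac{2md\tau}N}
\le\sqrt{\frac{Cd\log n}N}\le\varepsilon.\qedhere
\end{equation*}
\end{proof}

\subsection{Advantages of the Variational Approach}
\label{subsec:advantages}

The argument in~\cite[Appendix~C]{feng} quotes the RFF approximation theorem of~\cite{tropp} for $\hat\K=\bSigma^\T\bSigma$. It then brings
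\begin{equation*}
\frac{\hat\K\bell\bell^\T\hat\K}{\gamma+\bell^\T\hat\K\bell}-\frac{\K\bell\bell^\T\K}{\gamma+\bell^\T\K\bell}
\end{equation*}
to a common random denominator, telescopes the numerator into five matrix products, and bounds each of them. It ends by quoting the Davis--Kahan theorem. In the proof above the two fractions are never subtracted, because the comparison is made before minimizing over $t$, while the dependence on $\hat\K$ is still affine. What is needed of the two quoted theorems is short enough to be proved in place.

\begin{Remark}[On the original estimates]\label{rem:original}
The five bounds in the proof of~\cite[Corollary~1]{feng} rest on steps such as
\begin{equation*}
\|(\hat\K-\K)\bell\bell^\T\hat\K\|_2\le\|\hat\K-\K\|_2\cdot\bell^\T\hat\K\bell.
\end{equation*}
Submultiplicativity yields instead the factor $\|\bell\bell^\T\hat\K\|_2=\|\bell\|_2\|\hat\K\bell\|_2$. By Cauchy--Schwarz, this is strictly \emph{larger} than $\bell^\T\hat\K\bell$ unless $\bell$ is an eigenvector of $\hat\K$, and it no longer cancels against the denominator. Bounding it by norms brings in $\|\K\|_2\|\bell\|_2^2$, which can be of order $n$ for unbalanced samples. Giving $\bell$ its own coordinate in $\B$ avoids this loss, since $\bell$ then enters only through $\bell^\T\Z_k\bell\le4$. Separately, the last part of the original argument omits the prefactor $1/\gamma$ of $\A_{\rm R}$ and $\A_{\RF}$, which~\eqref{eq:C} retains.
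\end{Remark}

\section{Conclusion and Perspectives}
\label{sec:conclusion}

The RF-TCA guarantee follows from a comparison of two parabolas, one exponential moment, and one eigenvector residual. The error bound uses only that the matrices $\Z_k$ are i.i.d.\ and p.s.d., with unit diagonal and mean $\K$. It therefore carries over to RFFs for other normalized shift-invariant kernels, provided $\K$ is positive definite and RF-TCA is feasible. We have not optimized the numerical constant or the power of $\gamma$ in~\eqref{eq:C}.

\appendices

\section{Useful Lemmas}
\label{app:lemmas}

Below, $\A$ and $\A'$ are real symmetric matrices of the same size.

\begin{Lemma}[Rayleigh--Ritz principle in Ky Fan's form,~{\cite[Chapter~4]{horn}}]
The minimizers of $\tr(\U^\T\A\U)$ subject to $\U^\T\U=\I_m$ are exactly the matrices $[\uu_1,\dots,\uu_m]\Q$, where the $\uu_i$ are orthonormal eigenvectors for the $m$ smallest eigenvalues of $\A$.
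\end{Lemma}

\begin{Lemma}[Weyl's inequality,~{\cite[Section~4.3]{horn}}]
For every $i$, $|\lambda_i(\A)-\lambda_i(\A')|\le\|\A-\A'\|_2$.
\end{Lemma}

\begin{Lemma}[Golden--Thompson inequality,~{\cite[Section~IX.3]{bhatia}}]
$\tr e^{\A+\A'}\le\tr(e^{\A}e^{\A'})$.
\end{Lemma}

\section{Facts and Discussions about RF-TCA}
\label{app:facts}

The two facts below concern the formulation of Theorem~\ref{theo:main}. Neither enters the estimates in its proof.

\begin{Remark}[Existence of $\W_{\RF}$]
Problem~\eqref{eq:problem} has a solution exactly when $\rank(\bPhi\bH)\ge m$. For $\bPhi=\K^{1/2}$ this rank is $n-1$. For $\bPhi=\bSigma$, fix $\y\neq\mathbf 0$. Then $\y^\T\Z_k\y$ is analytic in $\bomega_k$ and has mean $\y^\T\K\y>0$, so it is almost surely nonzero. Conditionally on the earlier frequencies, each new one therefore lowers the dimension of $\ker\bSigma\cap\one_n^\perp$, until that space is trivial. Hence $\rank(\bSigma\bH)\ge\min(N,n-1)\ge m$ almost surely whenever $N\ge m$.
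\end{Remark}

\begin{Proposition}[The constant must depend on $\gamma$]\label{prop:gamma}
For every $N\ge1$ there are data and $\gamma>0$, with $n_S=n_T=2$, $m=1$ and $\tilde\Delta_\lambda=1$, for which the following holds. Every feasible $\w\in\RR^4$ that obeys the upper bound in~\eqref{eq:loss}, even one that depends on $\bOmega$, satisfies
\begin{equation*}
\EE\min_\pm\|\bH\bSigma^\T\W_{\RF}\pm\bH\K\w\|_2>1/4.
\end{equation*}
\end{Proposition}

\noindent
Here $\dim(\K)\log n\le4\log4$ while $N$ is arbitrary. So no constant depending only on $\tilde\Delta_\lambda$ and $m$ can serve for all $\gamma$.

\begin{proof}[Proof of Proposition~\ref{prop:gamma}]
Fix $N$ and $\sigma=1$. For $h\in(0,1/2)$, which will tend to zero, take
\begin{equation*}
\X=\sqrt{\log(1/h)}\,[\ee_1+\ee_5,\ \ee_2+\ee_6,\ \ee_3+\ee_5,\ \ee_4+\ee_6]\in\RR^{6\times4},
\end{equation*}
where the $\ee_j$ are the coordinate vectors and the first two columns form the source. Then $K_{13}=K_{24}=h$, and the other entries above the diagonal equal $h^2$. The orthonormal vectors
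\begin{equation*}
\tfrac12\one_4,\qquad \uu=\tfrac12(1,-1,1,-1)^\T,\qquad \vv=\tfrac12(1,-1,-1,1)^\T,\qquad \bell=\tfrac12(1,1,-1,-1)^\T
\end{equation*}
are eigenvectors of $\K$, with eigenvalues $\kappa=1+h+2h^2$, $\mu=1+h-2h^2$, $1-h$ and $1-h$. They are also eigenvectors of $\A_{\rm R}$, with eigenvalues $0$, $\mu/\gamma$, $(1-h)/\gamma$ and $(1-h)/(\gamma+1-h)$. The choice $\gamma=2h(1-h)/\kappa$ thus gives $\tilde\Delta_\lambda=1$.

\emph{The loss bound forces $\bH\K\w$ to be near $\pm\uu$.}
The vector $\uu/\mu$ is feasible and $L_{\gamma\kappa}(\uu/\mu)=\gamma\kappa/\mu^2$. The upper bound in~\eqref{eq:loss} therefore implies $\w^\T\K\w\le\kappa/\mu^2$. Put $\y=\bH\K\w$, a unit vector orthogonal to $\one_4$, and $s=1-(\uu^\T\y)^2$. As $\bH$ commutes with $\K$,
\begin{equation*}
\frac{1+2hs}\mu=\frac{1-s}\mu+\frac s{1-h}=\y^\T\K^{-1}\y\le\w^\T\K\w\le\frac{\mu+4h^2}{\mu^2}.
\end{equation*}
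Hence $s\le2h/\mu\le2h$.

\emph{RF-TCA cannot tell $\uu$ from $\vv$.}
The matrix $\bSigma$ is a function of the phases $\bTheta=\bOmega\X\bmod2\pi$. The law of each row of $\bTheta$ has Fourier coefficients $\exp(-\|\X\mathbf k\|_2^2/2)\le h^{\|\mathbf k\|_2^2/2}$ for $\mathbf k\in\mathbb Z^4$. Their sum over $\mathbf k\ne\mathbf 0$ tends to zero with $h$. So $\bTheta$ has a density, and its law converges in total variation to the uniform law on the torus.

Suppose for the moment that $\bTheta$ is uniform, with $\gamma>0$ arbitrary. If all rows of $\bTheta$ equal $(\alpha,-\alpha,0,0)$, the eigenvalues of $\A_{\RF}$ on $\one_4^\perp$ are $0$, $2\sin^2(\alpha)/\gamma$ and $q/(\gamma+q)$, where $q=(1-\cos\alpha)^2$. These are distinct for $\alpha$ slightly below $\pi$. Their discriminant is analytic in $\bTheta$, so they are distinct almost surely. By~\eqref{eq:solution}, the unit vector $\hat\uu=\bH\bSigma^\T\W_{\RF}$ is then determined by $\bTheta$ up to sign. Exchanging the indices $3$ and $4$ preserves the uniform law and $\bell$, and it swaps $\uu$ with $\vv$. Therefore $\EE(\uu^\T\hat\uu)^2=\EE(\vv^\T\hat\uu)^2\le1/2$.

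Under the true law it follows that $\EE|\uu^\T\hat\uu|\le1/\sqrt2+o(1)$, uniformly in $\gamma$. Consequently,
\begin{equation*}
\EE\min_\pm\|\hat\uu\pm\y\|_2\ge\EE|\uu^\T\y|-\EE|\uu^\T\hat\uu|\ge\sqrt{1-2h}-\frac1{\sqrt2}-o(1),
\end{equation*}
which exceeds $1/4$ for small $h$.
\end{proof}

\end{document}
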